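# The Limits of $m^{2/3}$ Regret under the Bass Model: Experience Curves and Unknown Market Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller who prices a new product while learning the parameters of a stochastic Bass model. Agrawal, Yin and Zeevi showed that the regret is $\tilde\Theta(m^{2/3})$ when the market size $m$ is known and production is free. We determine how far this rate extends.

If unit cost falls with cumulative output faster than an explicit threshold, a skimming plan and a penetration plan can be almost equally profitable. The seller must start on one before the data reveal which is better. The minimax regret is then $\Theta(m^{4/5})$, although the cost curve is known and there is nothing new to estimate. An unknown market size also gives $\Theta(m^{4/5})$, and the two effects together give $\Theta(m^{6/7})$. In the original costless model, the rate $m^{2/3}$ survives exactly when the market size is known to within $O(m^{11/12})$.

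The lower bounds hold for all policies. One algorithm, which re-solves the problem from its current state, matches them up to constant factors. In contrast, following the optimal price curve of a fitted model can incur linear regret.

## 1 Introduction

**Background and motivation.** In most work on dynamic pricing with demand learning, a pricing mistake costs the seller only while it is being made. A product launch is different: early buyers attract later ones, the market saturates, and the launch cannot be repeated. The Bass model [4] is the standard description of these effects, and Robinson and Lakhani [14] added a price to it.

Agrawal, Yin and Zeevi [1] studied the resulting learning problem. For a market of known size $m$, they proved a high-probability regret bound of $\tilde O(m^{2/3})$. They also proved a lower bound of $\Omega(m^{2/3})$ for policies that respect a price cap and change prices only at sales. Their algorithm follows the optimal price curve of an estimated deterministic model. Their analysis uses a concavity property of that model, and they suggest carrying the approach to other stateful demand models.

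Two features of the classical launch problem are absent from [1]. One is the experience curve: in [7, 14], unit cost falls as output accumulates. The other is uncertainty about the size of the market. We show that each changes the regret exponent, for different reasons.

**The model and main problem studied.** After $d$ sales, write $x=d/m$. At price $p$, the next sale occurs at rate
$$m e^{-p}(\alpha+\beta x/\mu)(\mu-x)$$
and earns $p-\gamma(x)$. Here $\mu m$ is the market size, and the unit cost $\gamma\in C^1[0,1]$ is known. The seller does not know $\alpha$ and $\beta$, and may not know $\mu$. Regret is the expected profit lost over a fixed horizon $T$, relative to a seller who knows the parameters. The model of [1] has $\mu=1$ and $\gamma=0$.

**Main contributions.** Call the cost curve *steep* if
$$\gamma'(x)<-\frac1{1-x}\quad\text{for some }x\in(0,1).$$
Over any sufficiently large fixed range of $(\alpha,\beta)$, the minimax regret is as follows (Corollary 5.1). The exponent in the upper left cell is due to [1].

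| | cost not steep, including $\gamma=0$ | cost steep |
|---|---|---|
| market size known | $\Theta(m^{2/3})$ | $\Theta(m^{4/5})$ |
| market size known up to a constant factor | $\Theta(m^{4/5})$ | $\Theta(m^{6/7})$ |

The right column comes from *ties*: markets in which selling slowly to few customers (skimming) and quickly to many (penetration) are both optimal. Theorems 4.1 and 5.1 give matching bounds for a general family of diffusion curves, including the transition as a market approaches a tie. We obtain three further results.

1. *Convex word of mouth.* Keep zero cost and known size, but replace $\beta x$ by $\beta x^\rho$ for a known $\rho>1$, as in the nonuniform influence model [8]. The exponent becomes $(2\rho+2)/(2\rho+3)$. It exceeds $4/5$ however close $\rho$ is to the Bass value of $1$ (Corollary 5.1).
2. *Market-size forecasts.* In the model of [1], if the size is known to relative error $\varepsilon$, the minimax regret is $\Theta(m^{2/3}+\varepsilon^{8/5}m^{4/5})$ (Theorem 5.2).
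3. *Following a fitted price curve.* Near a tie, this design has a regret lower bound that grows as the fit improves. With $\sqrt m$-consistent estimates its worst-case regret is linear (Theorem 5.3).

**Other Related Work.** The closest work is [1]. We use its idea of comparing two markets whose early sales are indistinguishable, and its doubling epochs. Zhang, Ahn and Uichanco [17] study maximum likelihood pricing in a Markovian Bass model. Their preprint's logarithmic regret claim is discussed in [1]. Our lower bounds exclude such a minimax rate in the model defined here.

The difficulty of estimating market size is known. Baek et al. [2] prove Cramér–Rao bounds for Bass and SIR models. Baideriakov et al. [3] compare exogenous demand waves with the same early trajectory and study early supply commitments. Neither gives regret rates for pricing that controls the diffusion. Exponents governed by the difficulty of extrapolation also arise in markdown pricing [11].

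The choice between skimming and penetration goes back to Dean [6], and ties between optimal trajectories are known in control theory as Skiba points [15]. Our concern is their cost to a learner. Lemma 2.1 adapts the closed-form solution for exponential demand [9] and the standard link between such control problems and relative entropy [16]. Re-solving is common in revenue management [10]. Our analysis of it uses the stability argument for proximal follow-the-regularized-leader [13], with the regularizer supplied by the seller's own past sales.

## 2 Problem formulation and preliminaries

**The stochastic model and problem primitives.** From now on, "price" means the margin over unit cost. This multiplies the sales rate by the known factor $e^{-\gamma(x)}$ and turns profit into revenue.

Fix a finite set of exponents $\mathcal K\subset\{0\}\cup[1,\infty)$ containing $0$, with $k=\max\mathcal K\ge1$. A *market* is a function $h$ in a known compact subset $\mathcal H$ of $\operatorname{span}\{x^\nu:\nu\in\mathcal K\}$. Interior points of $\mathcal H$ are taken relative to this span. After $d$ sales, the sales rate at price $p$ is
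$$m e^{-p}f_h(d/m),\qquad f_h=w\cdot\max(h,0),$$
where $w:[0,1]\to[0,\infty)$ is known and Lipschitz.

**Assumption 1.** For each $h\in\mathcal H$, the set where $f_h>0$ is $[0,\mu_h)$ for some $\mu_h\in(0,1]$.

The models in the introduction are the following cases.

| model | $w(x)$ | $h(x)$ | $\mathcal K$ |
|---|---|---|---|
| (K) known size | $(1-x)e^{-\gamma(x)}$ | $\alpha+\beta x$ | $\{0,1\}$ |
| (U) unknown size | $e^{-\gamma(x)}$ | $(\alpha+\beta x/\mu)(\mu-x)$ | $\{0,1,2\}$ |
| (N) nonuniform influence | $1-x$ | $\alpha+\beta x^\rho$ | $\{0,\rho\}$ |

A policy chooses $p_t\in\mathbb R$ as a measurable function of $t$, the earlier sale times, and an independent random seed. We require only that $\int_0^Te^{-p_t}dt<\infty$ on every history. Let $\tau_1<\dots<\tau_N$ be the sale times in $[0,T]$, with $\tau_0=0$. Define
$$\mathrm{Rev}=\sum_{i\le N}p_{\tau_i},\qquad V_h=\sup_{\text{policies}}\mathbb E_h[\mathrm{Rev}],\qquad \mathrm{Regret}(h)=V_h-\mathbb E_h[\mathrm{Rev}].$$
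The expectation exists in $[-\infty,\infty)$ because $pe^{-p}\le1/e$.

We construct the process from independent unit exponentials $E_0,E_1,\dots$. Sale $d+1$ occurs when the sales rate, integrated from $\tau_d$, reaches $E_d$. At that moment the seller can compute
$$Y_d:=m\,w(d/m)\int_{\tau_d}^{\tau_{d+1}}e^{-p_t}dt=\frac{E_d}{h(d/m)}.\tag{1}$$

**Optimal revenue and pricing in the deterministic model.** Spending time $u$ per unit of adoption at level $x$ requires the price $\log(uf_h(x))$. By Jensen's inequality, the best way to reach a final level $X$ is at a constant pace. This uses the price curve $\log(Tf_h(x)/X)$ and earns $m\Phi_h(X)$, where
$$\Phi_h(X)=X\log\frac TX+\int_0^X\log f_h(x)\,dx,\qquad \Phi_h'(X)=\log\frac{Tf_h(X)}{eX}.\tag{2}$$
We set $\Phi_h(X)=-\infty$ for $X>\mu_h$.

Let $v_h=\max\Phi_h$, and let $X^*$ be a maximizer. The market $h$ is a *tie* if there is more than one maximizer. We measure distance from a tie by
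$$\kappa_h=\max\{\kappa\in[0,1]:\ \Phi_h(X)\le v_h-\kappa(X-X^*)^2\text{ for all }X\in[0,1]\},$$
which is zero at a tie.

**Regret and relative entropy.** For $0\le n\le m$, put
$$z_n=\frac{(mT/e)^n}{n!}\prod_{d<n}f_h(d/m),\qquad Z=\sum_n z_n.$$
Let $Q_h$ be the law of the following sales path: draw $N=n$ with probability $z_n/Z$, then place $N$ independent uniform sale times in $[0,T]$.

**Lemma 2.1.** *We have $V_h=\log Z$. If a policy produces the path law $P_h$, then for every event $A$,*
$$\mathrm{Regret}(h)\ \ge\ \mathrm{KL}(P_h\|Q_h)\ \ge\ P_h(A)\log\frac1{Q_h(A)}-\log2.$$

The singularity of $\log f_h$ at saturation can be removed. For $\eta>0$, define
$$\ell_h=\log\max(f_h,\eta),\qquad \Psi_h(X)=X\log\frac TX+\int_0^X\ell_h(x)\,dx.$$

**Lemma 2.2.** *There are constants $a,c_1\in(0,1/2)$ and $\eta>0$, and numbers $b_h\in(a,1)$, such that for all $h\in\mathcal H$:*

1. *$f_h\ge2\eta$, and hence $\Psi_h=\Phi_h$, on $[0,b_h]$;*
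2. *$\Phi_h\le\Psi_h\le v_h-c_1$ outside $(a,b_h)$.*

We fix these constants. The functions $\ell_h$ are uniformly bounded and Lipschitz, and $|\ell_h-\ell_{h'}|\le C|h-h'|$ pointwise. On $[0,a]$, all $h\in\mathcal H$ are uniformly bounded away from zero. The lemma also gives
$$\Psi_h(X)\le v_h-c_1\kappa_h(X-X^*)^2.\tag{3}$$

**Lemma 2.3.** *We have $|V_h-mv_h|\le C\log m$. If $\Psi_h\le v_h-G$ on a set $I$, then $Q_h(N/m\in I)\le m^Ce^{-mG}$.*

**Notation conventions.** The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $T,w,\mathcal K$ and $\mathcal H$. All bounds are for sufficiently large $m$. Maximizers are selected by a fixed measurable rule. Proofs for Sections 2 and 3 are in Appendix A.

## 3 Algorithm Description

**Algorithm outline.** The algorithm works in epochs. In each one it fits the market and chooses the best final adoption level *given the sales already made and the time already budgeted for them*. It then sells at the corresponding pace.

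Let $n_0=0$ and $n_j=2^{j-1}\lceil\sqrt m\rceil$ for $j\ge1$. Put $x_j=n_j/m$ and $\Delta_j=x_{j+1}-x_j$. Let $J$ be the last index with $x_J\le a/2$, so that $x_J>a/4$.

> **Algorithm 1.** Set $T_0=T$. For $j=0,\dots,J$, once $n_j$ sales have occurred:
>
> 1. Choose $\hat h_j\in\arg\max_{h'\in\mathcal H}\sum_{d<n_j}[\log h'(d/m)-h'(d/m)Y_d]$. The choice of $\hat h_0$ is arbitrary.
> 2. Choose the target
> $$\hat X_j\in\arg\max_{X\in[a,1]}\Big\{\int_{x_j}^X\ell_{\hat h_j}(x)\,dx+(X-x_j)\log\frac{T_j}{X-x_j}\Big\}.$$
> 3. Set $u_j=T_j/(\hat X_j-x_j)$. If $j<J$, set $T_{j+1}=T_j-\Delta_ju_j$.
> 4. When $d$ sales have occurred, post $\ell_{\hat h_j}(d/m)+\log u_j$. Continue until sale $n_{j+1}$ if $j<J$, and until sale $\lfloor m\hat X_J\rfloor$ if $j=J$.
>
> Afterwards, post price $0$. Stop whenever time $T$ is reached.

**Estimation and price computation details.** Since $\hat X_j\ge a$, we have $T_{j+1}/T_j\ge(a-x_{j+1})/(a-x_j)$. Thus $T_j\ge T/2$ and $u_j\in[T/2,2T/a]$, so prices are uniformly bounded.

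By (1), the estimates and targets are functions of the variables $E_d$. We regard them as defined for all $j\le J$, even if the deadline arrives earlier.

**Lemma 3.1.** *For $1\le j\le J$, write $\hat h_j-h=\sum_{\nu\in\mathcal K}\theta_{j,\nu}x^\nu$. Then*
$$\mathbb E\,\theta_{j,\nu}^2\le\frac{C}{m\,x_j^{2\nu+1}}.$$

In particular, the error $\delta_j:=\sup_{[0,1]}|\ell_{\hat h_j}-\ell_h|$ satisfies
$$\mathbb E\,\delta_j^2\le\frac{C}{m\,x_j^{2k+1}}\qquad(j\ge1).\tag{4}$$

## 4 Regret Upper Bound

Define
$$R_m(\kappa)=\min\Big\{m^{\frac{2k}{2k+1}}\,\kappa^{-\frac2{2k+1}},\ \ m^{\frac{2k+2}{2k+3}}\Big\},$$
where the first term is infinite at $\kappa=0$.

**Theorem 4.1 (Regret upper bound).** *For every $h\in\mathcal H$, Algorithm 1 satisfies $\mathrm{Regret}(h)\le C\,R_m(\kappa_h)$.*

The algorithm does not need to know $\kappa_h$.

**Proof Intuition.** Near a tie, a tiny estimation error can move the maximizer of $\Phi_h$ a long way. The re-solved problem is more stable. Once a fraction $x$ has been sold at the pace suited to one target, every other target carries a quadratic penalty with coefficient of order $x$.

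An estimation error $\delta$ therefore costs only $\delta^2/x$ per unit of market. The sales before level $x$ cost at most order $x$. By (4), these costs balance at $x=m^{-1/(2k+3)}$.

**Proof Outline.** There are four steps, proved in Appendix B. For $X\in[a,1]$, let
$$F_j(X)=\int_0^X\ell_h(x)\,dx+\sum_{i<j}\Delta_i\log u_i+(X-x_j)\log\frac{T_j}{X-x_j}.$$
This is the truncated deterministic value of using the first $j$ paces and then heading for $X$. Note that $F_0=\Psi_h$. The *planning loss* is $\mathcal L_j=v_h-F_j(\hat X_j)$.

**Step 1 (Past sales create curvature).**

**Lemma 4.1.** *For $j<J$, the function $D_j=F_j-F_{j+1}$ satisfies*
$$\tfrac12\Delta_j(X-\hat X_j)^2\le D_j(X)\le\tfrac2{a^2}\Delta_j(X-\hat X_j)^2.$$
*In particular, $F_j\le\Psi_h$ and $\mathcal L_j\ge0$ for all $j\le J$.*

**Step 2 (Bounding the planning loss).** The next two bounds hold on every sample path. The first handles late epochs and needs no concavity. The second handles early epochs.

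**Lemma 4.2.** *For $j<J$, we have $\mathcal L_{j+1}\le\mathcal L_j+2(\delta_j+\delta_{j+1})^2/\Delta_j$.*

**Lemma 4.3.** *For $j\le J$, we have $\mathcal L_j\le Cx_j+\delta_j$. If $0<x_j\le\kappa\le\kappa_h$, then also*
$$\mathcal L_j\le C\sum_{i<j}\Delta_i\min\{1,\delta_i^2/\kappa^2\}+C\delta_j^2/\kappa.$$

**Step 3 (From the plan to realized revenue).**

**Lemma 4.4.** *Algorithm 1 satisfies $\mathrm{Regret}(h)\le Cm\,\mathbb E\mathcal L_J+C\sqrt m$.*

**Step 4 (Combining the bounds).** We apply Lemma 4.3 until adoption reaches about $\max\{\kappa_h,m^{-1/(2k+3)}\}$, and Lemma 4.2 afterwards. Both resulting sums are geometric, so no logarithmic factor appears.

## 5 Regret Lower Bound

**Theorem 5.1 (Regret lower bound).**

1. *If $\mathcal H$ has an interior point, every policy has $\sup_{h\in\mathcal H}\mathrm{Regret}(h)\ge c\,m^{2k/(2k+1)}$.*
2. *If some interior point of $\mathcal H$ is a tie, there is $\kappa_0>0$ such that, for every $\kappa\in[0,\kappa_0]$ and every policy,*
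$$\sup_{h\in\mathcal H:\ \kappa_h\ge\kappa}\mathrm{Regret}(h)\ge c\,R_m(\kappa).$$
*In particular, the minimax regret over $\mathcal H$ is then $\Theta(m^{(2k+2)/(2k+3)})$.*

**Lower bound implications.** The next three results are proved in Appendix D. In the first two, $(\alpha,\beta)$ ranges over $[1/B,B]^2$ for a fixed $B>1$. In model (U), $\mu$ ranges over $[1-\varepsilon,1]$.

**Corollary 5.1.** *Fix $\varepsilon\in(0,1)$.*

1. *If $\gamma$ is not steep, then for every $B$ the minimax regret is $\Theta(m^{2/3})$ in (K) and $\Theta(m^{4/5})$ in (U).*
2. *If $\gamma$ is steep, then for every sufficiently large $B$ it is $\Theta(m^{4/5})$ in (K) and $\Theta(m^{6/7})$ in (U).*
3. *For each $\rho>1$ and every sufficiently large $B$, it is $\Theta(m^{(2\rho+2)/(2\rho+3)})$ in (N).*

The range need only be large enough to contain a tie in its interior. As a numerical illustration, take (K) with $\gamma(x)=3(1-x)$ and $\beta=10\alpha$. A tie occurs near $\beta T=22$. One plan serves about 9% of the market and the other about 79%.

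**Theorem 5.2 (Accuracy needed for the market size).** *In (U) with $\gamma=0$, uniformly over $\varepsilon\in[0,1/2]$, the minimax regret is*
$$\Theta\big(m^{2/3}+\varepsilon^{8/5}m^{4/5}\big).$$

To state the third result, fix $b\in(0,a/2]$ and put $n'=\lfloor bm\rfloor$. A sequence of policies *follows a fitted price curve with accuracy $\omega_m$* if the following holds with probability at least $7/8$ in every market $h$. Whenever the number of sales $d$ lies in $[n',2n')$, the price is
$$\log\big(Tf_{h'}(d/m)/X'\big)+o(1)$$
for some $h'\in\mathcal H$ with $\|h'-h\|_\infty\le\omega_m$ and some maximizer $X'$ of $\Phi_{h'}$. The $o(1)$ term is uniform, and $h'$ may change over time. Prices outside this window are unrestricted.

**Theorem 5.3 (Following a fitted curve).** *Suppose an interior point of $\mathcal H$ is a tie, and $m^{-1/2}\le\omega_m=o(1)$. Any such sequence of policies has*
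$$\sup_{h\in\mathcal H}\mathrm{Regret}(h)=\Omega\big(m\,(m\omega_m^2)^{-1/(2k+1)}\big).$$

For example, change Algorithm 1 so that it posts the optimal price curve of $\hat h_j$, computed from launch. The window meets at most two epochs, so Lemma 3.1 and Markov's inequality give $\omega_m=O(m^{-1/2})$. The modified algorithm therefore has linear worst-case regret.

*Remark.* The minimax rates do not rely on paying customers to adopt. Adding a constant $\gamma_0$ to the cost and multiplying $\alpha,\beta$ by $e^{\gamma_0}$ leaves $f_h$ unchanged and raises all customer prices by $\gamma_0$. Algorithm 1 uses bounded margins, and by Lemmas 4.2–4.4 it loses only $O(\sqrt m)$ when given $h$. So, for large $\gamma_0$, the same rates hold when both the seller and the benchmark must charge nonnegative prices.

**Proof Intuition.** Perturb a tie to $h\pm sx^k$. The sign decides which plan is better, by an amount of order $sm$. Learning the sign takes about $n=m(ms^2)^{-1/(2k+1)}$ sales, whatever prices are used.

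With constant probability, these sales are made at a pace that does not suit the better plan. The seller can then finish on the worse plan and lose order $sm$, or finish on the better plan having mispriced $n$ sales. The smaller of these losses is largest at $s=m^{-1/(2k+3)}$.

**Proof Outline.** The details of the following steps are in Appendix C.

**Step 1 (Optimal sales have a steady pace).** Let $S_n=nT/(m\tau_n)$ if $N\ge n$, and $S_n=0$ otherwise. This is the final adoption level projected from the first $n$ sales.

**Lemma 5.1.** *For $0<\sigma\le1$, on the event $N\ge n\ge1$,*
$$Q_h\big(|S_n-N/m|\ge\sigma\mid N\big)\le2e^{-\sigma^2n/8}.$$

**Step 2 (Two markets that look alike).** Let $y\in[a,1]$, $\sigma\in(0,1]$ and $G>0$. Call a pair $(h_-,h_+)$ *$(y,\sigma,G)$-separated* if
$$\Psi_{h_+}(X)\le v_{h_+}-G\ \text{ for }X\le y+\sigma,\qquad \Psi_{h_-}(X)\le v_{h_-}-G\ \text{ for }X\ge y-\sigma.$$

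**Lemma 5.2.** *There is $c_0>0$ with the following property. Suppose $1\le n\le am$ and*
$$\sum_{d<n}\big(h_+(d/m)-h_-(d/m)\big)^2\le c_0.\tag{5}$$
*Then every policy satisfies*
$$P_{h_+}(S_n<y)+P_{h_-}(S_n\ge y)\ge3/4.\tag{6}$$
*If the pair is also $(y,\sigma,G)$-separated, then*
$$\mathrm{Regret}(h_+)+\mathrm{Regret}(h_-)\ge c\min\{\sigma^2n,\ mG\}-C\log m.$$

When $h_+-h_-=sx^k$, the sum in (5) is at most $s^2m(n/m)^{2k+1}$. Thus (5) holds whenever
$$n\le c\,m\,(ms^2)^{-1/(2k+1)}.\tag{7}$$

**Step 3 (Constructing the markets).**

**Lemma 5.3.** *Let $h$ be an interior point of $\mathcal H$, and put $h_s=h+sx^k$. There is $s_0>0$ such that the following hold, with constants that may depend on $h$.*

1. *The pair $(h_{-s_0},h_{s_0})$ is separated for some $(y,\sigma,G)$.*
2. *If $h$ is a tie, there are $y,\sigma$ such that $(h_{-s},h_{s'})$ is $(y,\sigma,ct)$-separated whenever $t>0$ and $s,s'\in[t,s_0]$.*
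3. *For $0<t\le s_0/4$, each of $[t,3t]$ and $[-3t,-t]$ contains an $s$ with $\kappa_{h_s}\ge ct$.*

**Step 4 (Combining the bounds).** We apply Lemma 5.2 to these pairs, with $n$ as large as (7) allows.

## 6 Conclusions

The exponent $2/3$ in [1] depends on two facts: the value and slope of the sales rate at launch determine the market, and the optimal plan varies stably with the parameters. An unknown market size removes the first, and a steep experience curve removes the second. A tie costs exactly as much, in the exponent, as having to estimate one more derivative at launch. Re-solving from the current state attains the minimax rate in all these cases.

Our bounds concern expected regret, a fixed horizon, a fixed compact parameter set, and the exponential price response of [1]. Other price responses and discounted profit remain open, since Lemma 2.1 does not apply to them.

## Appendix A. Proofs of the Preliminary Results

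**Proof of Lemma 2.1.** Fix the seed, and let $\lambda_t$ be the sales rate. With respect to Lebesgue measure on the disjoint union of the simplices of ordered sale times, the path has density
$$\mathsf p=\Big(\prod_{i\le N}\lambda_{\tau_i}\Big)\exp\Big(-\int_0^T\lambda_t\,dt\Big)$$
(see [5, §7.2]). The density of $Q_h$ is $\mathsf q=Z^{-1}\prod_{d<N}(mf_h(d/m)/e)$. Hence
$$\log(\mathsf p/\mathsf q)=\log Z-\mathrm{Rev}+N-\int_0^T\lambda_t\,dt.$$
Since $\mathbb E\int_0^T\lambda_t\,dt=\mathbb EN\le m$, the relative entropy equals $\log Z-\mathbb E[\mathrm{Rev}]$. Averaging over the seed and using convexity gives
$$\log Z-\mathbb E[\mathrm{Rev}]\ge\mathrm{KL}(P_h\|Q_h)\ge0.$$

To attain $\log Z$, define
$$Z_d(s)=\sum_{n=0}^{m-d}\frac{(ms/e)^n}{n!}\prod_{i=d}^{d+n-1}f_h(i/m),\qquad Z_{m+1}=1.$$
Then $Z_d'=(m/e)f_h(d/m)Z_{d+1}$. After $d$ sales, post $1+\log(Z_d/Z_{d+1})$, evaluated at $T-t$. The resulting rate is $Z_d'/Z_d$. The probability of no sale between $t$ and $t'$ is therefore $Z_d(T-t')/Z_d(T-t)$. Since $Z_0(T)=Z$ and $Z_d(0)=1$, the factors in $\mathsf p$ telescope to $\mathsf q$. Thus $V_h=\log Z$.

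The last inequality of the lemma follows by data processing for the indicator of $A$, whose entropy is at most $\log2$. ∎

**Proof of Lemma 2.2.** By compactness, the $f_h$ have a common Lipschitz constant $L$, and $\min_hf_h(0)>0$. Choose $a<1/2$ so that $Tf_h\ge2e^2a$ on $[0,2a]$ for all $h$.

Let $b_h^0$ be the last point where $f_h\ge2a/T$, and let $b_h$ be the last point where $f_h\ge a/T$. Since $f_h(1)=0$, we have $2a<b_h^0<b_h<1$ and $b_h-b_h^0\ge a/(TL)$.

The set $\{(h,x,y):x\le y,\ f_h(y)\ge a/T\}$ is compact, and $f_h(x)$ is positive on it by Assumption 1. Let $2\eta$ be the minimum of $f_h(x)$ on this set. This proves part 1, and $2\eta\le a/T$.

Differentiating as in (2) gives $\Psi_h'\ge1$ on $(0,2a]$ and $\Psi_h'\le-1$ on $[b_h^0,1]$. So all maximizers of $\Psi_h$ lie in $[2a,b_h^0]$, where $\Psi_h=\Phi_h$. Since $\Phi_h\le\Psi_h$ everywhere, the two functions have the same maximum and maximizers. Part 2 follows with $c_1=\min\{a,a/(TL)\}$. ∎

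**Proof of Lemma 2.3.** Use $n!\ge(n/e)^n$ and $\log f_h\le\ell_h$. Since $\ell_h$ is Lipschitz, comparing its Riemann sum with its integral gives
$$\log z_n\le m\Psi_h(n/m)+C.$$
For $n=\lfloor mX^*\rfloor$ there is no truncation, and $n!\le e\sqrt n\,(n/e)^n$ gives $\log z_n\ge mv_h-C\log m$. Both claims follow because $Z$ has $m+1$ terms. ∎

**Proof of Lemma 3.1.** Let $n=n_j$ and $r_d=\hat h_j(d/m)/h(d/m)-1$ for $d<n$. Then $-1<r_d\le C$, so $r_d-\log(1+r_d)\ge cr_d^2$. Comparing the likelihoods of $\hat h_j$ and $h$ gives
$$0\le\sum_{d<n}[\log(1+r_d)-r_dE_d]\le-c\|r\|^2-\sum_{d<n}r_d(E_d-1).$$
The vector $r$ lies in a deterministic subspace of $\mathbb R^n$ of dimension at most $|\mathcal K|$. Let $\Pi$ be the orthogonal projection onto it. Then $c\|r\|\le\|\Pi(E-\mathbf 1)\|$. The vector $E-\mathbf1$ has mean zero and identity covariance, so $\mathbb E\|r\|^2\le C$.

The matrix $\big(\frac1n\sum_{d<n}(d/n)^{\nu+\nu'}\big)_{\nu,\nu'\in\mathcal K}$ converges to the Gram matrix of the functions $x^\nu$ in $L^2[0,1]$, which is positive definite. Since $n\ge\sqrt m$,
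$$\sum_\nu(\theta_{j,\nu}x_j^\nu)^2\le\frac Cn\sum_{d<n}\big(\hat h_j(d/m)-h(d/m)\big)^2\le\frac Cn\|r\|^2.$$
Take expectations and use $n=mx_j$. ∎

## Appendix B. Upper Bound Proofs

The objective defining $\hat X_j$ differs by a constant from $F_j(X)+\int_0^X(\ell_{\hat h_j}-\ell_h)$. Therefore
$$F_j(X)-F_j(\hat X_j)\le\delta_j|X-\hat X_j|\qquad\text{for all }X\in[a,1].\tag{8}$$

**Proof of Lemma 4.1.** By definition,
$$D_j(X)=(X-x_j)\log\frac{T_j}{X-x_j}-\Delta_j\log u_j-(X-x_{j+1})\log\frac{T_{j+1}}{X-x_{j+1}}.$$
At $X=\hat X_j$ both fractions equal $u_j$, so $D_j$ and $D_j'$ vanish there. Moreover,
$$D_j''(X)=\frac{\Delta_j}{(X-x_j)(X-x_{j+1})}\in[\Delta_j,\ 4\Delta_j/a^2].$$
Taylor's theorem finishes the proof. ∎

**Proof of Lemma 4.2.** Put $\zeta=|\hat X_{j+1}-\hat X_j|$. Since $F_j(\hat X_j)=F_{j+1}(\hat X_j)$,
$$D_j(\hat X_{j+1})=[F_j(\hat X_{j+1})-F_j(\hat X_j)]+[F_{j+1}(\hat X_j)-F_{j+1}(\hat X_{j+1})].$$
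By Lemma 4.1 and (8), $\frac12\Delta_j\zeta^2\le(\delta_j+\delta_{j+1})\zeta$. Hence $\zeta\le2(\delta_j+\delta_{j+1})/\Delta_j$. The second bracket equals $\mathcal L_{j+1}-\mathcal L_j$, and it is at most $\delta_{j+1}\zeta$. ∎

**Proof of Lemma 4.3.** Put $\zeta_i=|\hat X_i-X^*|\le1$ and $U_i=v_h-F_i(X^*)$. Then $U_0=0$. Lemma 4.1 and (8) give
$$0\le U_{i+1}-U_i\le C\Delta_i\zeta_i^2,\qquad \mathcal L_i\le U_i+\delta_i\zeta_i.$$
This proves the first bound.

For the second, $F_i\le\Psi_h$ and (3) give $c_1\kappa\zeta_i^2\le\mathcal L_i$. Thus $\delta_i\zeta_i\le\mathcal L_i/2+\delta_i^2/(2c_1\kappa)$, and so
$$\mathcal L_i\le2U_i+\delta_i^2/(c_1\kappa).\tag{9}$$
Together with $\zeta_i\le1$, this gives $\zeta_i^2\le CU_i/\kappa+C\min\{1,\delta_i^2/\kappa^2\}$. Hence
$$U_{i+1}\le(1+C\Delta_i/\kappa)U_i+C\Delta_i\min\{1,\delta_i^2/\kappa^2\}.$$
The product of the factors $1+C\Delta_i/\kappa$ over $i<j$ is at most $e^{Cx_j/\kappa}\le e^C$. Iterate this inequality and apply (9) with $i=j$. ∎

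**Proof of Lemma 4.4.** For $0\le d<m$, let $j(d)$ be the last $j\le J$ with $n_j\le d$. Put $\epsilon_d=(\ell_{\hat h_{j(d)}}-\ell_h)(d/m)$, which is uniformly bounded.

If $j=j(d)\ge1$, then $d/m\le4x_j/a$, so Lemma 3.1 gives $\mathbb E|\epsilon_d|\le Cn_j^{-1/2}$. There are at most $Cn_j$ such values of $d$. Epoch $0$ has $\lceil\sqrt m\rceil$ values. Summing over epochs,
$$\mathbb E\sum_{d<m}|\epsilon_d|\le C\sqrt m.$$

Define
$$W=\max_{n\le m}\Big|\sum_{d<n}u_{j(d)}e^{\epsilon_d}(E_d-1)\Big|+\sum_{d<m}u_{j(d)}|e^{\epsilon_d}-1|.$$
The coefficient of $E_d-1$ is bounded and depends only on $E_0,\dots,E_{d-1}$. Doob's inequality and the previous bound give $\mathbb EW\le C\sqrt m$.

Suppose first that $\hat X_J\le b_h$, and let $N^\circ=\lfloor m\hat X_J\rfloor$. Run the algorithm past the deadline until sale $N^\circ$. For $d<N^\circ$ we have $\ell_h(d/m)=\log f_h(d/m)$, so
$$m(\tau_{d+1}-\tau_d)=u_{j(d)}e^{\epsilon_d}E_d.$$
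The time budget gives $\sum_{d<N^\circ}u_{j(d)}\le mT$, and each $u_j\ge T/2$. Hence, for $n\le N^\circ$,
$$m\tau_n\le mT-(N^\circ-n)T/2+W.$$
At most $2W/T+1$ planned sales therefore miss the deadline.

By Riemann summation, the prices of all $N^\circ$ planned sales add up to at least $mF_J(\hat X_J)-\sum_d|\epsilon_d|-C$. Since prices are bounded,
$$mv_h-\mathrm{Rev}\le m\mathcal L_J+\sum_d|\epsilon_d|+C(W+1).$$

If instead $\hat X_J>b_h$, then $\mathcal L_J\ge c_1$ by Lemmas 2.2 and 4.1. In that case $mv_h-\mathrm{Rev}\le Cm\le Cm\mathcal L_J/c_1$. Take expectations and apply Lemma 2.3. ∎

**Proof of Theorem 4.1.** Put
$$\bar\kappa=\max\{\kappa_h,m^{-1/(2k+3)}\},\qquad \xi=(m\bar\kappa^2)^{-1/(2k+1)}.\tag{10}$$
Then $R_m(\kappa_h)=m\xi$ and $m^{-1/3}\le\xi\le\bar\kappa$. Bound (4) becomes
$$\mathbb E\delta_j^2\le C\bar\kappa^2(\xi/x_j)^{2k+1}.$$
Let $j^*\le J$ be the last epoch with $x_{j^*}\le\bar\kappa$. Then $j^*\ge1$ and $x_{j^*}\ge a\bar\kappa/4$, so $\mathbb E\delta_{j^*}^2\le C\bar\kappa\xi$.

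If $\bar\kappa>\kappa_h$, then $\bar\kappa=\xi$, and the first bound of Lemma 4.3 gives $\mathbb E\mathcal L_{j^*}\le C\xi$. Otherwise, use its second bound with $\kappa=\bar\kappa$. Since $\Delta_i=x_i$ for $i\ge1$,
$$\mathbb E\mathcal L_{j^*}\le Cx_1+C\sum_{i\ge1}x_i\min\{1,(\xi/x_i)^{2k+1}\}+C\xi\le C\xi.$$
In both cases, Lemma 4.2 gives
$$\mathbb E\mathcal L_J\le C\xi+C\sum_{j\ge j^*}\frac{\bar\kappa^2\xi^{2k+1}}{x_j^{2k+2}}\le C\xi+C\xi(\xi/\bar\kappa)^{2k}\le C\xi.$$
Lemma 4.4 finishes the proof, since $\sqrt m\le m\xi$. ∎

## Appendix C. Lower Bound Proofs

**Proof of Lemma 5.1.** For $y\ge n/m$, the event $S_n\ge y$ says that at least $n$ sales occur by time $nT/(my)$. Given $N$, this count is binomial with mean $M=nN/(my)$.

Take $y=N/m+\sigma\le2$. Then $M\le(1-\sigma/2)n$, and the Chernoff bound gives
$$Q_h(S_n\ge y\mid N)\le e^{-(n-M)^2/(2n)}\le e^{-\sigma^2n/8}.$$
Now take $y=N/m-\sigma$. If $y<n/m$, then $S_n\le y$ is impossible. Otherwise $M\ge(1+\sigma)n$, and
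$$Q_h(S_n\le y\mid N)\le e^{-(M-n)^2/(2M)}\le e^{-\sigma^2n/4}.\qquad∎$$

**Proof of Lemma 5.2.** By (1), $S_n$ is the same function of the seed and of $Y_0,\dots,Y_{n-1}$ in both markets. Here we define $Y_d=E_d/h(d/m)$ even if the deadline prevents its observation.

The $Y_d$ are independent exponentials. The relative entropy between their joint laws under $h_+$ and $h_-$ is $\sum_{d<n}(r_d-1-\log r_d)$, where $r_d=h_-(d/m)/h_+(d/m)$. Both markets are bounded above and away from zero on $[0,a]$, so this is at most $Cc_0$. Choose $c_0$ to make it at most $1/8$. Pinsker's inequality bounds the total variation distance by $1/4$, which proves (6).

For a separated pair, Lemmas 2.3 and 5.1 give
$$\max\{Q_{h_+}(S_n<y),\ Q_{h_-}(S_n\ge y)\}\le m^Ce^{-mG}+2e^{-\sigma^2n/8}.$$
Apply Lemma 2.1 to these two events, add the results, and use (6). ∎

**Proof of Lemma 5.3.** Write $\Psi(s,X)=\Psi_{h_s}(X)$, $v(s)=v_{h_s}$ and $I=(a,b_h)$. Choose $s_0\le1$ so that, for $|s|\le s_0$,

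- $h_s\in\mathcal H$;
- $f_{h_s}\ge\eta$ on $[0,b_h]$;
- $|\Psi(s,\cdot)-\Psi(0,\cdot)|\le c_1/4$.

Then $\Psi(s,\cdot)\le v(s)-c_1/2$ outside $I$. On $I$,
$$\partial_X\partial_s\Psi(s,X)=\frac{X^k}{h_s(X)}\ge c,\qquad|\partial_s^2\Psi(s,X)|\le C.\tag{11}$$

*Part 1.* Let $X_-$ be the largest maximizer at $-s_0$, and $X_+$ the smallest maximizer at $s_0$. By (11), $\Psi(s_0,\cdot)-\Psi(-s_0,\cdot)$ has strictly positive derivative on $I$. Optimality therefore excludes $X_+<X_-$, and the first-order conditions exclude $X_+=X_-$. Take $y=(X_-+X_+)/2$ and $\sigma=(X_+-X_-)/4$. Continuity and compactness give a positive gap $G$.

*Part 2.* Let $X_1<X_2$ be maximizers at $s=0$. Take $y=(X_1+X_2)/2$ and $\sigma=(X_2-X_1)/4$. The function $\ell_{h_s}$ is pointwise nondecreasing in $s$. Hence, for $X\le y+\sigma$,
$$\Psi(s',X_2)-\Psi(s',X)\ge\int_X^{X_2}(\ell_{h_{s'}}-\ell_h)\ge\int_{y+\sigma}^{X_2}(\ell_{h_{s'}}-\ell_h)\ge cs',$$
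where the last step uses (11). Likewise, for $X\ge y-\sigma$,
$$\Psi(-s,X_1)-\Psi(-s,X)\ge\int_{X_1}^{y-\sigma}(\ell_h-\ell_{h_{-s}})\ge cs.$$

*Part 3.* We touch $v$ from above by a parabola, as in sup-convolution [12]. Let $L>0$ be a Lipschitz constant for $v$, and let $\bar s=2t$ or $\bar s=-2t$. Choose $s$ to maximize $v(s)-L(s-\bar s)^2/t$ over $|s-\bar s|\le2t$. Comparison with $\bar s$ shows that $|s-\bar s|\le t$.

Put $q=2L(s-\bar s)/t$. For all $|r|\le t$ and all $X$,
$$\Psi(s+r,X)\le v(s+r)\le v(s)+qr+Lr^2/t.$$
Let $X'\in I$ maximize $\Psi(s,\cdot)$. Equality holds at $(r,X)=(0,X')$, so $q=\partial_s\Psi(s,X')$. For $X\in I$, Taylor's theorem now gives
$$v(s)-\Psi(s,X)\ge r\,[\partial_s\Psi(s,X)-\partial_s\Psi(s,X')]-Cr^2/t.$$
Take $r=c't(X-X')$ for a small constant $c'$. By (11), the right side is at least $ct(X-X')^2$. Outside $I$ the gap is at least $c_1/2$. Since $\Phi_{h_s}\le\Psi_{h_s}$, we conclude that $\kappa_{h_s}\ge ct$. ∎

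**Proof of Theorem 5.1.** For part 1, use the pair in Lemma 5.3(1). By (7), Lemma 5.2 applies with $n=\lfloor cm^{2k/(2k+1)}\rfloor$. Since $\sigma$ and $G$ are constants, the claim follows.

For part 2, let $h$ be the interior tie. Define $\bar\kappa$ and $\xi$ by (10), with $\kappa$ in place of $\kappa_h$. Put $t=C\bar\kappa$, with $C$ large enough that the bound $ct$ in Lemma 5.3(3) is at least $\bar\kappa$. For small $\kappa_0$ and large $m$, we have $t\le s_0/4$.

Lemma 5.3(3) gives $s,s'\in[t,3t]$ with $\kappa_{h_{-s}}\ge\kappa$ and $\kappa_{h_{s'}}\ge\kappa$. By Lemma 5.3(2), this pair is $(y,\sigma,ct)$-separated. By (7), Lemma 5.2 applies with $n=\lfloor cm\xi\rfloor$. Since $m^{-1/3}\le\xi\le\bar\kappa$, the two regrets sum to at least
$$c\min\{m\xi,\ m\bar\kappa\}-C\log m\ \ge\ c'm\xi\ =\ c'R_m(\kappa).\qquad∎$$

## Appendix D. Proofs of the Implications

**Proof of Corollary 5.1.** In (U), the coefficients of $h$ are $(\alpha\mu,\ \beta-\alpha,\ -\beta/\mu)$. This parametrization has a continuous inverse on a neighborhood of each such polynomial, because $\mu$ is its unique positive root and is simple. So interior parameters give interior points of $\mathcal H$. The same is immediate in (K) and (N).

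In (U), and in (K) with $\mu=1$,
$$\Phi_h''(X)=-\frac{\alpha}{X(\alpha+\beta X/\mu)}-\frac1{\mu-X}-\gamma'(X).$$
If $\gamma$ is not steep, this is at most $-\alpha/(\alpha+\beta)$. Then $\kappa_h$ is bounded away from zero, and part 1 follows from Theorems 4.1 and 5.1(1).

If $\gamma$ is steep at $X$, then $\Phi_h''(X)>0$ when $\alpha/\beta$ is small and $\mu$ is close enough to $1$. In (U) we choose such a $\mu$ in $(1-\varepsilon,1)$. In (N),
$$\Phi_h''(X)=\frac{\rho\beta X^{\rho-1}}{\alpha+\beta X^\rho}-\frac1{X(1-X)}.$$
For any fixed $X\in(0,1-1/\rho)$, this is positive when $\alpha/\beta$ is small.

It remains to produce a tie from a point where $\Phi_h''>0$. Multiplying $\alpha$ and $\beta$ by $s>0$ adds $X\log s$ to $\Phi_h$, which in these models is continuous on $[0,\mu_h]$. Suppose the maximizer were unique for every $s$. It would then be continuous in $s$, tending to $0$ as $s\to0$ and to $\mu_h$ as $s\to\infty$. Every point of $(0,\mu_h)$ would be a maximizer for some $s$, which is impossible where $\Phi_h''>0$.

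So some multiple of $h$ is a tie, and it is interior once $B$ is large. Theorems 4.1 and 5.1(2) give parts 2 and 3. ∎

**Proof of Theorem 5.2.** Use the constants of Lemma 2.2 for the class with $\varepsilon=1/2$. The proofs of Lemmas 3.1 and 4.1–4.4 apply to its compact subsets with the same constants. By the preceding proof, $\kappa_h$ is bounded below by a constant $\kappa>0$.

*Upper bound.* Every market in the class has $|h(1)|\le C\varepsilon$. Hence $|\theta_{j,2}|\le C\varepsilon+|\theta_{j,0}|+|\theta_{j,1}|$, and Lemma 3.1 gives
$$\mathbb E\delta_j^2\le\frac C{mx_j^3}+C\min\Big\{\varepsilon^2,\frac1{mx_j^5}\Big\}.$$
Apply Lemma 4.3 at the last epoch with $x_j\le\kappa$, and Lemma 4.2 afterwards. The errors $\delta_j$ from that epoch onward contribute $O(1/m)$. Therefore
$$\mathbb E\mathcal L_J\le Cx_1+C\sum_{j\ge1}x_j\Big[\min\Big\{1,\frac1{mx_j^3}\Big\}+\min\Big\{\varepsilon^2,\frac1{mx_j^5}\Big\}\Big]\le Cm^{-1/3}+C\varepsilon^{8/5}m^{-1/5}.$$
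Now apply Lemma 4.4.

*Lower bound.* The subfamily with $\mu=1$ gives $\Omega(m^{2/3})$, so we may assume $\varepsilon\ge m^{-1/12}$. Take
$$h_+(x)=1-x^2,\qquad h_-(x)=1-x^2/\mu^2,\qquad\mu=1-c\varepsilon.$$
These have parameters $(1,1,1)$ and $(1/\mu,1/\mu,\mu)$, so both belong to the class when $c$ is small. Their maximizers $X_\pm\ge a$ solve $eX_\pm/T=h_\pm(X_\pm)$. Subtracting the two equations gives
$$(X_+-X_-)(e/T+X_++X_-)=X_-^2(\mu^{-2}-1),$$
so $X_+-X_-\ge c\varepsilon$.

Let $y$ be their midpoint and $\sigma=(X_+-X_-)/4$. By (3), the pair is $(y,\sigma,c\varepsilon^2)$-separated. By (7), Lemma 5.2 applies with $n=\lfloor cm(m\varepsilon^2)^{-1/5}\rfloor$. The two regrets sum to at least
$$c\varepsilon^2n-C\log m\ge c'\varepsilon^{8/5}m^{4/5}.\qquad∎$$

Corollary 5.1 and Theorem 5.2 remain true if $\mu m$ must be an integer. Rounding the hard markets changes $h$ and $\Psi_h$ by $O(1/m)$, which preserves (5) and separation after adjusting constants.

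**Proof of Theorem 5.3.** Constants here may depend on $b$. Let $h$ be the interior tie, and take $h_\pm=h_{\pm s}$ with $s=K\omega_m$. By Lemma 5.3(2), this pair is $(y,\sigma,cs)$-separated.

A fitted market within $\omega_m$ of $h_\pm$ changes $\Psi$ by at most $C\omega_m$. So, for a large constant $K$, its maximizers exceed $y+\sigma$ under $h_+$ and lie below $y-\sigma$ under $h_-$.

On the event $N\ge am$, define the pace in the window by
$$S'=\frac{n'T}{m(\tau_{2n'}-\tau_{n'})}.$$
While the policy follows a fitted curve with maximizer $X'$, its sales rate is $(1+o(1))mX'/T$. Apply the law of large numbers to $E_{n'},\dots,E_{2n'-1}$. With probability at least $7/8-o(1)$:

- under $h_+$, either $N<am$ or $S'\ge y+\sigma/2$;
- under $h_-$, either $N<am$ or $S'\le y-\sigma/2$.

Take $n=\lfloor cm(m\omega_m^2)^{-1/(2k+1)}\rfloor$, with $c$ small enough that $n\le n'$ and (5) holds. Let $A$ be the event that either $N<am$, or $N\ge am$ and $|S_n-S'|\ge\sigma/2$. By (6),
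$$P_{h_+}(A)+P_{h_-}(A)\ge\tfrac34-\tfrac14-o(1)\ge\tfrac13.$$

Under $Q_{h_\pm}$, the event $N<am$ has probability at most $m^Ce^{-c_1m}$, by Lemmas 2.2 and 2.3. Given $N\ge am$, uniform spacings are exchangeable, so $S'$ has the same law as $S_{n'}$. On $A$, one of $S_n$ and $S'$ must then differ from $N/m$ by at least $\sigma/4$. Lemma 5.1 gives
$$Q_{h_\pm}(A)\le m^Ce^{-c_1m}+4e^{-\sigma^2n/128}.$$
By Lemma 2.1, the two regrets sum to at least $cn-C\log m$, which proves the theorem. ∎
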